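# Large-time asymptotics in deep learning by hole filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a residual neural network in continuous time is an optimal control problem whose horizon represents the depth. Esteve, Geshkovski, Pighin and Zuazua obtained a global exponential turnpike theorem for this problem when the cost contains a tracking term. We give a short proof of their theorem. One comparison shows that the optimal cost on a time window is at most a constant times the cost on its two end blocks, so the cost decays geometrically as the window shrinks. The argument treats $L^2$ and $H^1$ regularization together, with no smoothness or smallness assumption. The decay rate is independent of the initial datum, and an example shows that it must depend on the target. We also give a short proof of their convergence theorem without tracking, except for one assertion in the $H^1$ case, which we disprove.

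**Keywords.** Neural ODEs, optimal control, turnpike property, hole filling.

## 1. Introduction

A residual network learns from $N$ labeled samples by transporting all of them through its layers with the same weights and biases. When the layer index is replaced by a time $t\in[0,T]$, the stacked samples $x(t)$ obey a differential equation controlled by the parameters $u(t)=[w(t),b(t)]$. Training then amounts to minimizing

$$
J_T(u):=\phi(x(T))+\frac\alpha2\|u\|^2_{H^k(0,T)}+\frac\beta2\int_0^T|x(t)-x_d|^2\,dt. \tag{1.1}
$$

Here $\phi$ is the training error, $x_d$ is a running target, and $k\in\{0,1\}$ is determined by the architecture.

The behavior of minimizers for large $T$ is the subject of [Esteve et al., 2020]. The central result there, Theorem 4.1, is the *turnpike property*: if $\beta>0$ and a controllability hypothesis holds, then

$$
|x(t)-x_d|\le\gamma\big(e^{-\mu t}+e^{-\mu(T-t)}\big)
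$$

along every optimal trajectory, with $\gamma,\mu>0$ independent of $T$. Our purpose is to prove this directly.

### 1.1. Our contributions

1. We prove the turnpike theorem under its original hypotheses, for both architectures (Theorem 4.1). The whole proof consists of Lemma 2.1 and Section 4.1.

   The existing proof introduces an auxiliary problem with fixed endpoints. It selects good times in long intervals, tunes the length of these intervals, and bootstraps a supremum norm by induction. It then passes from small to large data and treats the boundary layers separately. We replace all of this by the inequality $E_n\le A(E_n-E_{n+1})$ for the costs $E_n$ of nested windows.

2. Our competitors are admissible when $k=1$. Those in Lemmas 4.1 and 4.3 of [Esteve et al., 2020] concatenate controls whose endpoint values need not match, so they need not lie in $H^1$. A change of time removes the jumps.

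3. We give a short proof of the convergence theorem for $\beta=0$ (Theorem 3.1).

Two assertions of [Esteve et al., 2020] cannot be proved as printed, as Appendix A shows. First, the turnpike rate is written there as $\mu(\alpha,\beta,N)$, but it must be allowed to depend on the target, as it does in the original proof. Second, for $\beta=0$ and $k=1$, the rescaled parameters need not converge to parameters of minimal $H^1$ norm.

### 1.2. Bibliographical overview

The closest works are [Esteve et al., 2020] and [Esteve-Yagüe et al., 2022]. The latter develops the bootstrap for Lipschitz control-affine systems with an $L^2$ penalty, with a rate depending on the initial datum; see also the survey [Geshkovski and Zuazua, 2022]. In the revised version [Esteve-Yagüe et al., 2021], the tracking problem is considered with a $BV$ penalty in place of $H^1$. We take from these works the competitor that goes to the target, waits and leaves, as well as the use of homogeneity to change time.

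Deducing turnpike estimates from bounds on optimal costs is an established idea. In discrete time, [Damm et al., 2014] obtain exponential estimates from dissipativity and a bound on an auxiliary value function. In continuous time, "cheap control" bounds give interior decay in [Gugat and Lazar, 2023] and exponential decay in [Herty and Zhou, 2024, 2025]. In the last work, the cost on a tail $[t,T]$ is bounded by the running cost at time $t$. Such a bound is not available here, since $\phi$ may pull the trajectory away from $x_d$ near $T$. Proofs that linearize the optimality system, as in [Trélat and Zuazua, 2015] and [Pal et al., 2026], require smooth dynamics and are local.

The passage from $E_n\le A(E_n-E_{n+1})$ to geometric decay is the *hole-filling* device of [Widman, 1971], a relative of the energy proof of Saint-Venant's principle in [Toupin, 1965]. Our count of expensive blocks is the usual argument for measure turnpike properties, see [Faulwasser et al., 2017]. What we add is the observation that these devices, applied to the cost of whole blocks, give the global two-sided theorem at once, including its $H^1$ case.

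### 1.3. Outline

Section 2 fixes the setting. Sections 3 and 4 treat $\beta=0$ and $\beta>0$ respectively and are independent of each other. Section 5 concludes, and Appendix A contains the two examples. Theorems 3.1 and 4.1 and Corollary 4.1 are numbered as in [Esteve et al., 2020].

**Notation.** We write $|\cdot|$ for Euclidean norms, $H^0=L^2$, and $\|u\|_{H^1}^2=\|u\|_{L^2}^2+\|\dot u\|_{L^2}^2$.

## 2. The continuous-time learning problem

The state is $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ and the control is $u=[w,b]\in\mathbb R^{d\times d}\times\mathbb R^d$. The activation $\sigma:\mathbb R\to\mathbb R$ is globally Lipschitz, vanishes at $0$ and acts componentwise. As in [Esteve et al., 2020], the dynamics are $\dot x=f(x,u)$, where either

$$
f(x,u)_i=w\,\sigma(x_i)+b\qquad\text{and}\qquad k=0, \tag{2.1}
$$

or $\sigma$ is positively homogeneous of degree one,

$$
f(x,u)_i=\sigma(wx_i+b)\qquad\text{and}\qquad k=1. \tag{2.2}
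$$

In case (2.1) we also write $f(x,u)=G(x)u$, where $G$ is a Lipschitz matrix-valued map.

Fix $\alpha>0$, $\beta\ge0$, a continuous function $\phi\ge0$, an initial datum $x^0$ and a target $x_d$. Each $u\in H^k(0,T)$ determines a unique trajectory with $x(0)=x^0$, and this defines $J_T(u)$ in (1.1). Both architectures satisfy

$$
f(x,\lambda u)=\lambda f(x,u)\quad(\lambda\ge0),\qquad |f(x,u)|\le K|u|\,\big(1+|x-x_d|\big), \tag{2.3}
$$

with $K:=(1+\operatorname{Lip}\sigma)(\sqrt N+|x_d|)$.

**Definition 2.1** (Pairs and costs). A *pair* on a compact interval $I$ consists of a control $u\in H^k(I)$ and an absolutely continuous solution $x$ of $\dot x=f(x,u)$. Its *cost* is

$$
E_I(x,u):=\frac\alpha2\|u\|_{H^k(I)}^2+\frac\beta2\int_I|x-x_d|^2\,dt.
$$

For $T_0>0$, we let $\kappa_{T_0}(\xi,\xi')$ be the infimum of $\|u\|^2_{H^k(0,T_0)}$ over pairs on $[0,T_0]$ going from $\xi$ to $\xi'$. It equals $+\infty$ if there is no such pair.

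The cost is additive over adjacent intervals, and the constant pair $(x_d,0)$ costs nothing. We need one estimate on the dynamics.

**Lemma 2.1.** *Let $(x,u)$ be a pair on an interval $I$ of length $T_0$. For every $s\in I$,*

$$
\sup_I|x-x_d|\le\exp\Big(|x(s)-x_d|+K\sqrt{T_0}\,\|u\|_{L^2(I)}\Big)-1. \tag{2.4}
$$

*If $\beta>0$, then with $c:=\sqrt{2/(\beta T_0)}+K\sqrt{2T_0/\alpha}$,*

$$
\sup_I|x-x_d|\le\exp\Big(c\sqrt{E_I(x,u)}\Big)-1. \tag{2.5}
$$

*Proof.* By (2.3), $\big|\frac{d}{dt}\log(1+|x-x_d|)\big|\le K|u|$ almost everywhere. Integrating from $s$ and using Cauchy–Schwarz gives (2.4). For (2.5), let $s$ minimize $|x-x_d|$ on $I$, so that $|x(s)-x_d|^2\le 2E_I(x,u)/(\beta T_0)$. ∎

## 3. Asymptotics without tracking

In this section $\beta=0$. Fix $T_0>0$, and let $X(v)$ be the state reached from $x^0$ at time $T_0$ under the control $v$. Set

$$
\mathcal A:=\{v\in H^k(0,T_0):\ X(v)\in\operatorname{argmin}\phi\}.
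$$

**Theorem 3.1.** *Assume $\mathcal A\ne\varnothing$. Let $u^T$ minimize $J_T$, let $x^T$ be its state, and put $v_T(t):=\frac T{T_0}u^T\big(\frac{T}{T_0}t\big)$ for $t\in[0,T_0]$. Then $\phi(x^T(T))-\min\phi=O(1/T)$ as $T\to\infty$. Moreover, every sequence $T_n\to\infty$ has a subsequence along which:*

1. *$x^{T_n}(T_n)$ converges to a point of $\operatorname{argmin}\phi$;*
2. *if $k=0$, $v_{T_n}$ converges strongly in $L^2$ to an element of $\mathcal A$ of minimal norm.*

**Discussion.** In [Esteve et al., 2020], the second assertion is also stated for $k=1$, with the $H^1$ norm. Example A.2 disproves that version. The proof below condenses the original scaling argument into one inequality.

*Proof.* Let $\lambda:=T_0/T$. By homogeneity, the bijection $v\mapsto\lambda v(\lambda\,\cdot)$ from $H^k(0,T_0)$ to $H^k(0,T)$ preserves the final state. Optimality therefore gives, for every $v\in\mathcal A$,

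$$
\frac{2}{\alpha\lambda}\big(\phi(X(v_T))-\min\phi\big)+\|v_T\|_{L^2}^2\le\|v\|_{L^2}^2+\lambda^2\|\dot v\|_{L^2}^2, \tag{3.1}
$$

where the last term is omitted if $k=0$. This gives the $O(1/T)$ estimate and bounds $v_T$ in $L^2$ for $T\ge T_0$. By (2.4), $x^T(T)=X(v_T)$ is bounded too, and the first assertion follows.

Let $k=0$, and pass to a subsequence with $v_n:=v_{T_n}\rightharpoonup v^\dagger$ in $L^2$. The corresponding states satisfy

$$
x_n(t)-x^\dagger(t)=\int_0^t\big(G(x_n)-G(x^\dagger)\big)v_n\,ds+\int_0^tG(x^\dagger)(v_n-v^\dagger)\,ds.
$$

The last term tends to zero pointwise and is equicontinuous in $t$, so it tends to zero uniformly. Grönwall's inequality gives $x_n\to x^\dagger$ uniformly, and hence $v^\dagger\in\mathcal A$. By (3.1),

$$
\|v^\dagger\|_{L^2}\le\liminf\|v_n\|_{L^2}\le\limsup\|v_n\|_{L^2}\le\inf_{v\in\mathcal A}\|v\|_{L^2}\le\|v^\dagger\|_{L^2}.
$$

Thus $v^\dagger$ has minimal norm and the convergence is strong. ∎

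## 4. Asymptotics with tracking

From now on $\beta>0$. The main result is the following.

**Theorem 4.1.** *Let $T_0,L,r>0$. Assume that $x_d$ is reachable from $x^0$ in time $T_0$, and that*

$$
\kappa_{T_0}(\xi,x_d)\le L^2|\xi-x_d|^2,\qquad\kappa_{T_0}(x_d,\xi)\le L^2|\xi-x_d|^2\qquad\text{whenever }|\xi-x_d|\le r. \tag{4.1}
$$

*Then there are $C,\gamma,\mu>0$ such that, for every $T\ge2T_0$, every minimizer $u^T$ of $J_T$ and its state $x^T$ satisfy*

$$
\|u^T\|_{H^k(0,T)}\le C\Big(|x^0-x_d|+\sqrt{\phi(x_d)}\Big) \tag{4.2}
$$

*and*

$$
|x^T(t)-x_d|\le\gamma\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\qquad\text{for all }t\in[0,T]. \tag{4.3}
$$

*The rate $\mu$ depends only on $\alpha,\beta$ and the constants $K,L,T_0$ in (2.3) and (4.1). In particular, it is independent of $x^0$, $\phi$ and $r$.*

The final arc disappears when the final cost does not compete with the target.

**Corollary 4.1.** *If in addition $\phi(x_d)=\min\phi$, for instance if $\phi\equiv0$, then $|x^T(t)-x_d|\le\gamma e^{-\mu t}$ for all $t\in[0,T]$.*

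**Discussion.** As in the original statement, $C$ and $\gamma$ may depend on the data, but not on $T$ or on the minimizer. The target enters $\mu$ through $L$ and $K$. The rate produced in [Esteve et al., 2020] also depends on the target, through the constant of Lemma 4.1 there. Example A.1 shows that some such dependence is necessary for both architectures. When $k=0$ the dependence on $K$ can be removed, see Section 4.2.

**Idea of proof.** Consider a time window whose first and last blocks of length $T_0$ are cheap. We can leave the optimal trajectory in the first block, wait at $x_d$, and rejoin it in the last block. The cost of this detour is at most a multiple of the cost of the two blocks. By optimality, these blocks carry a fixed fraction of the cost of the whole window. Since the total cost is bounded, only a bounded number of blocks fail to be cheap.

### 4.1. Proof of Theorem 4.1

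#### 4.1.1. Preliminaries

The first lemma allows us to bring a trajectory to rest without changing its path.

**Lemma 4.1** (Change of time). *Let $\theta$ be a smooth nondecreasing map of $[0,T_0]$ onto itself. If $(x,u)$ is a pair on $[0,T_0]$, then so is $(x\circ\theta,\ \dot\theta\,u\circ\theta)$, and*

$$
\|\dot\theta\,u\circ\theta\|_{H^k}\le C_\theta\|u\|_{H^k},
$$

*where $C_\theta$ depends only on $\theta$ and $T_0$.*

*Proof.* The equation follows from the chain rule and the homogeneity in (2.3). By substitution,

$$
\int_0^{T_0}|\dot\theta\,g\circ\theta|^2\,dt\le\|\dot\theta\|_\infty\|g\|_{L^2}^2\qquad\text{for }g\in L^2(0,T_0).
$$

Taking $g=u$ bounds the $L^2$ norm. If $k=1$, the new control has derivative $\ddot\theta\,u\circ\theta+\dot\theta^2\,\dot u\circ\theta$. Bound the first term using the embedding $H^1(0,T_0)\subset L^\infty(0,T_0)$, and the second by taking $g=\dot u$. ∎

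Fix two such maps $\theta_1,\theta_2$, both constant near $T_0$, with $\theta_1(t)=t$ and $\theta_2(t)=0$ near $0$. Both produce controls that vanish near $T_0$. Near $0$, the map $\theta_1$ leaves a pair unchanged, while $\theta_2$ makes its control vanish.

**Lemma 4.2** (Ramps). *Assume (4.1). There are $\delta>0$ and $A=A(\alpha,\beta,K,L,T_0)>1$ such that every pair $(x,u)$ on $[a,a+T_0]$ of cost $\eta\le\delta$ admits:*

- *an on-ramp: a pair on $[a,a+2T_0]$ of cost at most $A\eta$, equal to $(x,u)$ near its left end and to $(x_d,0)$ near its right end;*
- *an off-ramp: a pair on $[a-T_0,a+T_0]$ of cost at most $A\eta$, equal to $(x_d,0)$ near its left end and to $(x,u)$ near its right end.*

*Proof.* We may take $a=0$. Choose $\delta>0$ so that

$$
c\sqrt\delta\le\min\Big\{1,\ \frac r2,\ \frac1{4KL\sqrt{T_0}}\Big\},
$$

and recall that $e^s-1\le2s$ on $[0,1]$. By (2.5),

$$
\sup|x-x_d|\le2c\sqrt\eta\le r.
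$$

Hence (4.1) provides a pair $(y,v)$ on $[0,T_0]$ from $x(T_0)$ to $x_d$ with

$$
\|v\|_{H^k}\le2L|x(T_0)-x_d|\le4Lc\sqrt\eta.
$$

(If $x(T_0)=x_d$, take the constant pair.) By (2.4) with $s=T_0$,

$$
\sup|y-x_d|\le8KLc\sqrt{T_0\eta}.
$$

Apply $\theta_1$ to $(x,u)$ and $\theta_2$ to $(y,v)$, and concatenate the results. Both controls vanish near the junction, so we obtain a pair on $[0,2T_0]$ with the required behavior at its ends. Its state visits only points visited by $x$ or $y$, and its control is bounded by Lemma 4.1. The bounds above, together with $\|u\|_{H^k}^2\le2\eta/\alpha$, show that its cost is at most $A\eta$.

For the off-ramp, reverse time. This replaces $f$ by $-f$, preserves costs and (2.3), and exchanges the two inequalities in (4.1). ∎

#### 4.1.2. The hole-filling argument

*Proof of Theorem 4.1.*

**Step 1: the total cost is bounded.** Take a pair on $[0,T_0]$ from $x^0$ to $x_d$, choosing the constant one if $x^0=x_d$. Apply $\theta_1$ to it and extend it by $(x_d,0)$ up to time $T$. The resulting pair has a cost $M_0$ independent of $T$. By optimality,

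$$
E_{[0,T]}(x^T,u^T)\le J_T(u^T)\le M:=M_0+\phi(x_d).
$$

Thus $\|u^T\|_{H^k}^2\le2M/\alpha$. This proves (4.2), since $C$ may depend on $x^0$ and $x_d$, and $M_0=0$ when they coincide.

**Step 2: the cost decays on nested windows.** For integers $n\ge0$ with $2nT_0\le T$, set

$$
W_n:=[nT_0,\,T-nT_0],\qquad E_n:=E_{W_n}(x^T,u^T).
$$

Then $E_n-E_{n+1}$ is the sum of the costs of the first and last blocks of length $T_0$ in $W_n$.

Suppose that $2(n+2)T_0\le T$ and $E_n-E_{n+1}\le\delta$. On $W_n$, replace the optimal pair by the on-ramp of the first block, followed by $(x_d,0)$, followed by the off-ramp of the last block. The ramps fit because $W_n$ has length at least $4T_0$. States and controls match at every junction, so the result is a pair on $[0,T]$ from $x^0$ to $x^T(T)$. The final cost is unchanged, and optimality gives

$$
E_n\le A\,(E_n-E_{n+1}).
$$

Consequently

$$
E_{n+1}\le\Big(1-\frac1A\Big)E_n\le e^{-1/A}E_n. \tag{4.4}
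$$

The differences $E_j-E_{j+1}$ are nonnegative and their sum is at most $M$, so at most $M/\delta$ of them exceed $\delta$. Given $n$ with $2nT_0\le T$, inequality (4.4) therefore holds for all but at most $M/\delta$ of the indices $0,\dots,n-2$. Hence

$$
E_n\le M\exp\Big(-\frac{n-1-M/\delta}{A}\Big). \tag{4.5}
$$

**Step 3: the pointwise estimate.** Given $t\in[0,T]$, put

$$
\rho:=\min\{t,T-t\},\qquad n:=\max\{\lfloor\rho/T_0\rfloor-1,\,0\}.
$$

Then $t$ belongs to an interval of length $T_0$ contained in $W_n$, and $n\ge\rho/T_0-2$. By (2.5), the inequality $e^s-1\le se^s$, and (4.5),

$$
|x^T(t)-x_d|\le c\,e^{c\sqrt M}\sqrt{E_n}\le\gamma e^{-\mu\rho},
$$

where

$$
\mu:=\frac1{2AT_0},\qquad\gamma:=1+c\sqrt M\exp\Big(c\sqrt M+\frac{3+M/\delta}{2A}\Big).
$$

This proves (4.3). ∎

*Proof of Corollary 4.1.* Use the windows $W_n:=[nT_0,T]$, for $nT_0\le T$. If $(n+2)T_0\le T$ and $E_n-E_{n+1}\le\delta$, take the on-ramp of the first block and stay at $x_d$ until time $T$. The final cost does not increase, so (4.4) and (4.5) hold as before. Step 3 applies with $\rho:=t$. ∎

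### 4.2. An explicit rate for $L^2$ regularization

This complement is not needed for Theorem 4.1.

**Proposition 4.1.** *If $k=0$, then Theorem 4.1 and Corollary 4.1 hold with*

$$
\mu=\frac{\beta}{4\beta T_0+8\alpha L^2}.
$$

*Proof.* It suffices to prove Lemma 4.2 with $A=2+4\alpha L^2/(\beta T_0)$ and some $\delta>0$.

Let $p$ be a unit vector and $0<\varepsilon\le r$. By (4.1), there is a pair $(y,v)$ on $[0,T_0]$ from $x_d$ to $x_d+\varepsilon p$ with $\|v\|_{L^2}\le\frac32L\varepsilon$. By (2.4), $\sup|y-x_d|=O(\varepsilon)$. Therefore

$$
\varepsilon=\int_0^{T_0}\langle G(y)^\top p,v\rangle\,dt\le\tfrac32L\varepsilon\sqrt{T_0}\,\big(|G(x_d)^\top p|+O(\varepsilon)\big).
$$

Letting $\varepsilon\to0$ gives $|G(x_d)^\top p|\ge2/(3L\sqrt{T_0})$ for all unit $p$. On a small ball $B$ centered at $x_d$, the matrix $G$ thus has a continuous right inverse $G^+:=G^\top(GG^\top)^{-1}$ of operator norm at most $2L\sqrt{T_0}$.

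Let $(x,u)$ be a pair on $[0,T_0]$ of cost $\eta\le\delta$. Choose $s\in(0,T_0)$ with $|x(s)-x_d|^2\le2\eta/(\beta T_0)$. For $\delta$ small, $x(s)\in B$. Follow $(x,u)$ until time $s$. Then follow the segment $z$ from $x(s)$ to $x_d$ at constant speed for a time $T_0$, using the control $G^+(z)\dot z$, and stay at $x_d$ afterwards. Jumps of the control are allowed because $k=0$. This on-ramp costs at most

$$
\eta+\Big(2\alpha L^2+\frac{\beta T_0}2\Big)|x(s)-x_d|^2\le A\eta.
$$

Time reversal gives the off-ramp. ∎

## 5. Concluding remarks and outlook

Apart from well-posedness, the proof of Theorem 4.1 uses the network only through (2.3) and the controllability hypotheses. It involves no compactness, so it remains valid when states and controls take values in Hilbert spaces. In particular, it applies to the integro-differential networks of [Esteve et al., 2020, Theorem 6.2], with $\sigma$ positively homogeneous in the $H^1$ case. There (2.3) holds because the norm of an integral operator on $L^2$ is at most the $L^2$ norm of its kernel.

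For $k=1$, our rate depends on $|x_d|$ through $K$. Since (4.1) persists when $L$ is increased, one may arrange $L\ge|x_d|$ and write $\mu=\mu(\alpha,\beta,N,\sigma,L,T_0)$. We have not determined whether, as for $k=0$, the rate can be made uniform over all targets satisfying (4.1) with a prescribed $L$.

## Appendix A. Two examples

In both examples $d=1$, $T_0=1$ and $\sigma(s)=s$, so the vector fields (2.1) and (2.2) coincide. Minimizers exist by the direct method, since weak convergence of controls implies uniform convergence of states, as shown in Section 3.

**Example A.1** (The rate depends on the target). Let $k\in\{0,1\}$, $N=2$, $\alpha=2$, $\beta=1$ and $\phi\equiv0$. For $0<\varepsilon\le e^{-3}/4$, take

$$
x_d=(\varepsilon,-\varepsilon),\qquad x^0=(2\varepsilon,-2\varepsilon).
$$

On $\{x_1>x_2\}$, the linear map $u\mapsto f(x,u)$ is invertible and depends smoothly on $x$. Steering along segments shows that the hypotheses of Theorem 4.1 hold. We claim that if (4.3) holds for all large $T$, then $\mu\le4e^3\varepsilon$.

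The difference $x_1-x_2$ does not depend on $b$, and $b=0$ keeps $x_1+x_2=0$. Hence every minimizer has $b=0$. Writing $x=\varepsilon e^y(1,-1)$, we have $\dot y=w$, $y(0)=\log2$ and

$$
J_T=\|\dot y\|_{H^k}^2+\varepsilon^2\int_0^T(e^y-1)^2\,dt.
$$

The competitor $y=e^{-\varepsilon t}\log2$ gives $\min J_T\le3\varepsilon$. On the other hand,

$$
J_T\ge2\varepsilon\int_0^T|\dot y|\,|e^y-1|\,dt\ge2\varepsilon(\max y-\log2).
$$

So a minimizer satisfies $y\le3$. The function $q:=e^y(e^y-1)/y$, set equal to $1$ where $y=0$, then satisfies $0<q\le e^6$.

Put $Sg(t):=\int_t^Tg$. Let $R$ be the identity if $k=0$, and the inverse of $1-\partial_t^2$ with Neumann conditions if $k=1$. The Euler–Lagrange equation is $w=-\varepsilon^2RS(qy)$, that is,

$$
y=y(T)+Py,\qquad Pg:=\varepsilon^2SRS(qg).
$$

The operator $P$ preserves nonnegativity.

Let $\nu:=2e^3\varepsilon\le\frac12$ and $\omega(t):=\cosh(\nu(T-t))$. Then $S\omega\le\omega/\nu$. Also $R\omega\le2\omega$; for $k=1$ this follows from the maximum principle, since $2(\omega-\ddot\omega)\ge\omega$, $\dot\omega(0)\le0$ and $\dot\omega(T)=0$. Hence $P\omega\le\omega/2$, and

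$$
y=y(T)\sum_{j\ge0}P^j1,\qquad1\le\sum_{j\ge0}P^j1\le2\omega.
$$

Evaluating at $t=0$ gives $y(T)\ge\frac13e^{-\nu T}$. It follows that $y\ge\frac13e^{-\nu T}$ on $[0,T]$, and in particular

$$
|x^T(T/2)-x_d|\ge\frac\varepsilon3e^{-\nu T}.
$$

Comparing with (4.3) as $T\to\infty$ gives $\mu\le2\nu$, as claimed. Since $\varepsilon$ is arbitrarily small, no positive rate depends on $\alpha,\beta,N$ alone.

**Example A.2** (Failure of convergence to minimal $H^1$ norm). Let $k=1$, $N=1$, $\beta=0$, $x^0=0$ and $\phi(x)=(x-\sinh1)^2$. For $v=[w,b]\in\mathcal A$ with state $x$,

$$
1=\operatorname{arsinh}x(1)=\int_0^1\frac{wx+b}{\sqrt{1+x^2}}\,dt\le\int_0^1|v|\,dt\le\|v\|_{L^2}.
$$

Equality holds exactly when $v=[x,1]/\sqrt{1+x^2}$. This means that $x(t)=\sinh t$ and

$$
v(t)=v^*(t):=[\tanh t,\ \operatorname{sech}t].
$$

Since $v^*\in\mathcal A$, inequality (3.1) gives $\limsup_{T\to\infty}\|v_T\|_{L^2}\le1$. Thus $v^*$ is the only element of $\mathcal A$ that can be a limit of $v_{T_n}$ with $T_n\to\infty$.

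However, $\|v^*\|_{H^1}^2=1+\tanh1>1.7$, whereas the constant control $[0,\sinh1]\in\mathcal A$ has squared $H^1$ norm $\sinh^21<1.4$. So no such sequence converges to an element of $\mathcal A$ of minimal $H^1$ norm.
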